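# A Tight Analysis of the Softmax Cross Entropy Loss for Learning-to-Rank with Noisy Relevance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rankers are often trained with the softmax cross entropy loss but judged by Normalized Discounted Cumulative Gain (NDCG) or Mean Reciprocal Rank (MRR). The usual justification is a theorem of Bruch et al.: with binary labels, both metrics are at least $e^{-\mathcal L}$, where $\mathcal L$ is the mean loss. When labels are noisy, this guarantee can be arbitrarily weak even for an optimal ranker. We prove a guarantee that charges a ranker only for its *excess* loss and compares it with the best possible ranker. It holds for every distribution of binary or graded labels and does not depend on the list length. For NDCG with binary labels, it is optimal up to an absolute constant at every excess loss and every value of the best attainable NDCG. We also determine the cost of the loss's known inconsistency. On lists of $n$ documents, its minimizer misses the optimal NDCG by a worst-case factor of $(1+o(1))\log_2\log_2\log_2 n$ for binary labels and $(1+o(1))\log_2\log_2 n$ for unrestricted gains. For MRR the factor is $\Omega(n/\log n)$.

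**CCS CONCEPTS:** Information systems → Learning to rank.

**KEYWORDS:** Softmax Cross Entropy; Label Noise; NDCG; Approximation Ratio

## 1 INTRODUCTION AND RELATED WORK

Search engines and recommender systems learn to order documents from relevance feedback. Their evaluation metrics depend on scores only through a sort, so training relies on a smooth surrogate. A common choice is the softmax cross entropy loss of ListNet [4].

Bruch, Wang, Bendersky and Najork [2] proved that, for binary labels, a scoring function with mean loss $\mathcal L$ has MRR and mean NDCG at least $e^{-\mathcal L}$. Bruch [1] obtained a translated version for graded labels by changing the target distribution. Later work tightened the bound by truncating the softmax normalizer [10] or by replacing the exponential [11]. All of these bounds charge the ranker for its entire loss. When users disagree about a query, much of that loss is unavoidable, and the unavoidable part can grow with the length of the list.

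A second line of work compares a ranker with the optimal one. Ravikumar et al. [8] and Calauzènes et al. [3] give regret bounds for consistent surrogates, and Pu et al. [7] study DCG-consistency across the softmax family. Consistency with NDCG, however, requires normalization by the ideal DCG, and cross entropy without it is inconsistent in general [8]. The loss of [2] normalizes by the sum of the labels instead. In multilabel classification, this normalization is consistent for recall [6] but not for precision [6, 9]. These results leave open how much of the optimal NDCG the loss can lose.

We answer that question. Let $N(f)$ be the mean NDCG of $f$, let $N^*$ be the best attainable value, and let $\varepsilon$ be the excess loss of $f$. Suppose that at most $s$ documents are relevant at a time and that nonzero gains lie in $[1,G]$. We prove that

$$
N(f)\ \ge\ c_0\,\frac{N^*}{\log_2(1+\Lambda)+\dfrac{\Lambda\,\varepsilon}{N^*\ln 2}},
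\qquad \Lambda=\log_2\bigl(1+\min\{s,G/N^*\}\bigr),
$$

for an absolute constant $c_0>0$, and we construct matching examples. As $N^*\to0$ and $s\to\infty$, the best value of $c_0$ tends to 1. To our knowledge, no earlier result determines the worst-case ratio $N^*/N(f)$ for this loss, even at $\varepsilon=0$. In the noiseless setting of [2], our bound replaces exponential decay in the loss by inverse-linear decay.

Section 2 fixes notation, and Section 3 contains the theorems and proofs. Section 4 compares them with earlier bounds, and Section 5 lists open questions.

## 2 BACKGROUND AND NOTATION

### 2.1 Learning-to-Rank with Noisy Labels

An example $(\boldsymbol x,\boldsymbol y)$ is drawn from an arbitrary distribution. Here $\boldsymbol x$ describes a query with $n$ documents, and $\boldsymbol y\in(\{0\}\cup[1,G])^n$ lists their gains. The number $K(\boldsymbol y)$ of nonzero gains satisfies $1\le K(\boldsymbol y)\le s$. Binary relevance is the case $G=1$. Given $\boldsymbol x$, the gains may be random and arbitrarily dependent.

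A scoring function $f$ induces a ranking $\pi_f$, in which document $i$ has rank $\pi_f(i)$. Ties are broken by index, although our guarantees hold for any rule that does not see $\boldsymbol y$. Some, but not all, of the scores may equal $-\infty$.

### 2.2 Ranking Metrics

Write $D_j=\log_2(1+j)$, $Z_m=\sum_{j\le m}1/D_j$ and $H_m=\sum_{j\le m}1/j$. We use the elementary estimates

$$
m/D_m\le Z_m\le 3m/D_m,\qquad Z_m\sim m/D_m\quad(m\to\infty). \tag{1}
$$

The upper bound follows by splitting the sum at $1+j=\sqrt{1+m}$.

Let $\mathrm{IDCG}(\boldsymbol y)=\max_\pi\sum_i y_i/D_{\pi(i)}$. The two metrics are

$$
\mathrm{NDCG}(\pi,\boldsymbol y)=\frac1{\mathrm{IDCG}(\boldsymbol y)}\sum_i\frac{y_i}{D_{\pi(i)}},
\qquad
\mathrm{RR}(\pi,\boldsymbol y)=\max_{i:\,y_i>0}\frac1{\pi(i)}.
$$

Their expectations under $\pi_f$ are $N(f)$ and $M(f)$. Their maxima over all rankings that depend on $\boldsymbol x$ alone are $N^*$ and $M^*$.

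### 2.3 Softmax Cross Entropy

Let $P_{\boldsymbol y}(i)=y_i/\sum_jy_j$, and let $q$ be the softmax of $f(\boldsymbol x)$. The mean loss is

$$
\mathcal L(f)=-\mathbb E\sum_iP_{\boldsymbol y}(i)\ln q_i .
$$

For binary labels this is the loss of [2]. For gains $2^{\text{grade}}-1$ it is the loss of [1] with all offset parameters equal to 1.

Put $p=\mathbb E[P_{\boldsymbol y}\mid\boldsymbol x]$. The loss is minimized by $q=p$, so the excess loss is

$$
\varepsilon=\mathcal L(f)-\min_{f'}\mathcal L(f')=\mathbb E\,\mathrm{KL}(p\,\|\,q).
$$

We assume that it is finite. The mismatch between the two normalizations is the weight $w(\boldsymbol y)=\sum_iy_i/\mathrm{IDCG}(\boldsymbol y)$. The ideal ranking places all relevant documents in the first $K(\boldsymbol y)$ positions, so

$$
\mathrm{NDCG}(\pi,\boldsymbol y)=w(\boldsymbol y)\sum_i\frac{P_{\boldsymbol y}(i)}{D_{\pi(i)}},
\qquad 1\le w(\boldsymbol y)\le D_{K(\boldsymbol y)}. \tag{2}
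$$

In particular, $N^*\ge 1/D_n$.

## 3 ANALYSIS

We treat MRR first, since it shows the method in its simplest form. We then prove the NDCG bound, show that it is optimal, and sharpen it for minimizers of the loss.

When proving guarantees, we renumber the documents of each query so that $\pi_f(i)=i$, and hence $q_1\ge\dots\ge q_n$. We write $\sigma_i$ for the rank of document $i$ in a ranking that is optimal for the metric in question. Our basic tool combines summation by parts with the standard variational inequality for relative entropy [5].

**Lemma 1.** *Fix $\boldsymbol x$ and $\phi\in\mathbb R^n$.*

*(a) If $\sum_{i\le m}(e^{\phi_i}-1)\le0$ for every $m\le n$, then $\sum_ip_i\phi_i\le\mathrm{KL}(p\|q)$.*

*(b) If $q=p$ and $\sum_{i\le m}\phi_i\le0$ for every $m\le n$, then $\sum_ip_i\phi_i\le0$.*

*Proof.* Set $q_{n+1}=0$. For any vector $v$, we have $\sum_iq_iv_i=\sum_m(q_m-q_{m+1})\sum_{i\le m}v_i$. This proves (b). In case (a) it gives $\sum_iq_ie^{\phi_i}\le1$, and Jensen's inequality yields

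$$
\sum_ip_i\phi_i-\mathrm{KL}(p\|q)=\sum_{i:\,p_i>0}p_i\ln\frac{q_ie^{\phi_i}}{p_i}\le\ln\sum_iq_ie^{\phi_i}\le0.\qquad\square
$$

**Theorem 1.** *For every distribution of binary labels and every $f$,*

$$
\ln\frac{M^*}{M(f)}\le 2+\ln s+\frac{s\,\varepsilon}{M^*}.
$$

*The coefficient of $\varepsilon$ cannot be reduced. Over all list lengths and distributions, the supremum of $M^*/M(f)$ at $\varepsilon=0$ is exactly $s$. On lists of length $n$ with $s=\lfloor n/2\rfloor$, this ratio can be $\Omega(n/\ln n)$.*

*Proof.* The maximum of at most $s$ positive numbers lies between their mean and $s$ times their mean. Hence

$$
M(f)\ge\mathbb E\sum_i p_i/i,\qquad M^*\le s\,\mathbb E\sum_ip_i/\sigma_i. \tag{3}
$$

If $\varepsilon=0$, then $p$ is nonincreasing, and the rearrangement inequality gives $M^*\le sM(f)$.

In general, set $\beta=1+s\varepsilon/M^*$, $\kappa=e^{\beta+1}$ and $\phi_i=\beta/\sigma_i-\kappa/i$. To check the hypothesis of Lemma 1(a), fix $m$, put $F=\sum_{i\le m}1/(i+\kappa)$, and write

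$$
\sum_{i\le m}(e^{\phi_i}-1)=\sum_{i\le m}(e^{\beta/\sigma_i}-1)e^{-\kappa/i}-\sum_{i\le m}(1-e^{-\kappa/i}).
$$

Since $e^{-z}\le1/(1+z)$ for $z\ge0$, the subtracted sum is at least $\kappa F$. For the first sum we use three estimates:

- $e^{-\kappa/i}\le m/(m+\kappa)\le\min\{1,F\}$ for $i\le m$.
- $e^{\beta/j}-1\le\beta/j+(e^\beta-1-\beta)/j^2$, by the power series.
- $H_m-F\le1+\int_1^\infty\frac{\kappa\,dz}{z(z+\kappa)}=1+\ln(1+\kappa)\le\beta+\frac{13}6$.

The $\sigma_i$ are distinct and $\sum_j j^{-2}<5/3$, so the first sum is at most

$$
F\Bigl[\beta\bigl(\beta+\tfrac{19}6\bigr)+\tfrac53(e^\beta-1-\beta)\Bigr]
=F\Bigl[\beta^2+\tfrac32\beta-\tfrac53+\tfrac53e^\beta\Bigr]\le\tfrac83e^\beta F<\kappa F.
$$

Here we used $\beta^2+\frac32\beta-\frac53\le\frac32\beta^2\le(e\beta/2)^2\le e^\beta$. Lemma 1(a) and (3) now give $\beta M^*/s-\kappa M(f)\le\varepsilon$. By the choice of $\beta$, this reads $M^*\le s\kappa M(f)$, which is the stated bound.

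For sharpness at $\varepsilon=0$, take one query with $m$ single documents followed by $J$ blocks of $s$ documents, so that $n=m+Js$. Each single document is the relevant set with probability $1/n$, and each block with probability $s/n$. Then $p$ is uniform, and a constant $f$ minimizes the loss. Comparing $f$ with a ranking that begins with one document from each block gives

$$
\frac{M^*}{M(f)}\ge\frac{sH_J}{H_m+Js/m}.
$$

This tends to $s$ as $m=J\to\infty$. It is $\Omega(n/\ln n)$ for $J=1$ and $s=\lfloor n/2\rfloor$.

For the coefficient of $\varepsilon$, let the relevant set consist of document $m$ and $s-1$ documents drawn uniformly from a large pool of later documents. Let $q=p$ on the pool, and let $q_i=1/(sm)$ for $i\le m$. Then $M^*=1$, $M(f)=1/m$ and $\varepsilon=(\ln m)/s$. Thus $\ln(M^*/M(f))=s\varepsilon/M^*$ for arbitrarily large $\varepsilon$. □

For NDCG, the difficulty is that the weight $w(\boldsymbol y)$ is unbounded. A large weight requires many relevant documents, however, and then the first few positions contribute little to the metric. We therefore cap the weight at $WD_j$ in position $j$.

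Call a pair $(W,\delta)$ *admissible* if either

$$
W\ge D_s\ \text{ and }\ \delta\ge0,\qquad\text{or}\qquad W\ge4\ \text{ and }\ \delta\ge\frac{GW}{2^W-1}.
$$

In both cases $W\ge1$. Given $R>0$, define

$$
\psi(j,t)=\begin{cases}W\,(1-RD_j/t)&\text{if } t>RD_j,\\[2pt] 1/D_j-R/t&\text{if } t\le RD_j.\end{cases}
$$

This function is positive exactly in the first case. It is nonincreasing in $j$ and nondecreasing in $t$. Since the $\sigma_i$ are distinct, every nondecreasing function $\Phi$ satisfies

$$
\sum_{i\le m}\Phi\bigl(\psi(\sigma_i,D_i)\bigr)\le\sum_{j\le m}\Phi\bigl(\psi(j,D_m)\bigr). \tag{4}
$$

**Lemma 2.** *If $(W,\delta)$ is admissible, then $N^*-\delta-R\,N(f)\le\mathbb E\sum_ip_i\,\psi(\sigma_i,D_i)$.*

*Proof.* Fix $(\boldsymbol x,\boldsymbol y)$, and write $w=w(\boldsymbol y)$, $K=K(\boldsymbol y)$ and $h_i=1/D_{\sigma_i}-R/D_i$. By (2),

$$
\mathrm{NDCG}(\sigma,\boldsymbol y)-R\,\mathrm{NDCG}(\pi_f,\boldsymbol y)=\sum_iP_{\boldsymbol y}(i)\,wh_i .
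$$

If $h_i\le0$, then $wh_i\le h_i=\psi(\sigma_i,D_i)$. If $h_i>0$ and $w\le WD_{\sigma_i}$, then $wh_i\le WD_{\sigma_i}h_i=\psi(\sigma_i,D_i)$.

Every remaining index has $\psi(\sigma_i,D_i)>0$ and $WD_{\sigma_i}<w\le D_K$. If there are any, then $W<D_s$, so the second admissibility condition holds. Let $J$ be the largest $\sigma_i$ among them, so that $K>(1+J)^W-1$. There are at most $J$ such indices, and each contributes at most $y_i/\mathrm{IDCG}(\boldsymbol y)\le G/Z_K$. Because $\log_2(1+z)/z$ is decreasing, their total contribution is at most

$$
\frac{GJD_K}{K}\le\frac{GJ\,WD_J}{(1+J)^W-1}\le\frac{GW}{2^W-1}\le\delta.
$$

The middle step uses $D_J\le J$ and

$$
(1+J)^W-1\ge\Bigl(\frac{1+J}2\Bigr)^W(2^W-1)\ge J^2(2^W-1).
$$

Thus $\sum_iP_{\boldsymbol y}(i)wh_i\le\delta+\sum_iP_{\boldsymbol y}(i)\psi(\sigma_i,D_i)$. Taking expectations proves the lemma, since both rankings depend only on $\boldsymbol x$. □

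We can now prove the main result.

**Theorem 2.** *Let $(W,\delta)$ be admissible and let $0<A\le N^*-\delta$. Then every scoring function satisfies*

$$
N(f)\ \ge\ \frac{A}{\log_2(16W)+\dfrac{W\varepsilon}{A\ln2}} .
$$

*Proof.* Set

$$
c=\log_2(16W),\qquad \rho=c+\frac{W\varepsilon}{A\ln2},\qquad\alpha=2\rho-c,\qquad R=\frac{\rho^2}{\alpha}.
$$

Then $\rho\ge c\ge4$. Also $R\ge c$, because $\rho^2-c\alpha=(\rho-c)^2$.

We will apply Lemma 1(a) to $\phi_i=(\alpha\ln2/W)\,\psi(\sigma_i,D_i)$. By (4), it suffices to show for every $m$, with $t=D_m$, that

$$
\sum_{j\le m}\bigl(2^{\alpha\psi(j,t)/W}-1\bigr)\le0. \tag{5}
$$

If $t\le R$, no term is positive. Suppose then that $t>R\ge4$, and put $z=\rho^2/t=\alpha R/t$. Let $S_+$ be the sum of the positive terms in (5), and let $-S_-$ be the sum of the others.

*Negative terms.* At least $(m+1)/2=2^{t-1}$ indices $j\le m$ satisfy $1+j\ge(1+m)/2$. Each of them has $D_j\ge t-1\ge3t/4$, and therefore

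$$
\alpha\psi(j,t)=\frac{\alpha}{D_j}-z\le z\Bigl(\frac4{3R}-1\Bigr)\le-\frac{2z}3 .
$$

By concavity, $1-2^{-2v/3}\ge v/3$ for $v\in[0,1]$. Taking $v=\min\{z,1\}/W$ gives

$$
S_-\ge2^{t-1}\bigl(1-2^{-2z/(3W)}\bigr)\ge\frac{2^t\min\{z,1\}}{6W}.
$$

*Positive terms.* These have $D_j<t/4$, and fewer than $2^{t/4}$ indices have that property. Their exponents are $\alpha-zD_j$, so

$$
S_+\le\frac1{16W}\sum_{j:\,D_j<t/4}2^{\,2\rho-zD_j}.
$$

Suppose first that $z\ge1$. The AM–GM inequality gives $2\rho-zD_j\le\rho^2/(zD_j)=t/D_j$. Since $D_1=1$ and $D_j\ge3/2$ for $j\ge2$,

$$
S_+\le\frac{2^t+2^{t/4}\,2^{2t/3}}{16W}\le\frac{2^t}{8W}\le S_- .
$$

Suppose instead that $z<1$. Then $t=\rho^2/z$ is at least $4\rho$ and at least $16/z$, so

$$
S_+\le\frac{2^{t/4}\,2^{t/2}}{16W}\le\frac{2^t\,2^{-4/z}}{16W}\le\frac{2^tz}{16W}\le S_- .
$$

This proves (5). Lemmas 1(a) and 2 give $\alpha\bigl(A-R\,N(f)\bigr)\le W\varepsilon/\ln2=(\rho-c)A$. Rearranging yields $\rho^2N(f)\ge\rho A$, as claimed. □

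One choice of parameters serves for the rest of the section. For $\nu\in(0,1]$, put

$$
\Lambda=\log_2\bigl(1+\min\{s,G/\nu\}\bigr),\qquad W=\Lambda+2\log_2\Lambda+4,\qquad\delta=\frac{\nu}{2\Lambda}. \tag{6}
$$

Then $\Lambda\ge1$ and $4\le W\le7\Lambda$. If $s\le G/\nu$, then $W\ge D_s$. Otherwise $2^W-1\ge16\Lambda^2G/\nu$, so $GW/(2^W-1)\le\delta$. In both cases the pair is admissible.

Let $V(\nu,\eta)$ be the best possible guarantee for the given $s$ and $G$. That is, $V(\nu,\eta)$ is the infimum of $N(f)$ over all list lengths, all distributions with $N^*\ge\nu$, and all $f$ with $\varepsilon\le\eta$.

**Theorem 3.** *For $\nu\in(0,1]$ and $\eta\ge0$, take $\Lambda$ from (6) and let*

$$
B=\frac{\nu}{\log_2(1+\Lambda)+\Lambda\eta/(\nu\ln2)} .
$$

*There are absolute constants $c_0,C_0>0$ for which the following hold.*

*(a) $V(\nu,\eta)\ge c_0B$.*

*(b) $V(\nu,\eta)\le C_0B$ whenever $G=1$ or $\nu\le1/4$.*

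*(c) $V(\nu,\eta)/B\to1$ as $\nu\to0$ and $s\to\infty$, uniformly in $\eta$ and $G$.*

*Proof.* Apply Theorem 2 with (6) and $A=\nu(1-1/(2\Lambda))$. Since $A\ge\nu/2$ and $W\le7\Lambda$, we obtain (a). In the limit of (c) we have $\Lambda\to\infty$, $A\sim\nu$ and $W\sim\Lambda$, so $V\ge(1-o(1))B$.

*A family of examples.* Fix integers $1\le K\le s$, $m\ge1$ and $u\ge K$, a gain $\gamma\in[1,G]$, and $\mu,\theta\in(0,1]$. Put

$$
a=\frac{\mu\gamma}{\gamma+K-1},\qquad b=\frac{\mu\gamma}{\gamma+Z_K-1},\qquad\omega=\frac ba=\frac{\gamma+K-1}{\gamma+Z_K-1}.
$$

There is one query. Documents $1,\dots,m-1$ are decoys, document $m$ is the key document, and the last $u$ documents form a pool. Provided that $\mu+(m-1)\theta a\le1$, we draw the labels as follows.

- With probability $\mu$, the key document has gain $\gamma$ and a uniformly random set of $K-1$ pool documents have gain 1.
- Each decoy is the only relevant document with probability $\theta a$.
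- With the remaining probability, a uniformly random pool document is the only relevant one.

Labels of the first kind have weight $\omega$, so $1\le\omega\le D_K$. Ranking the key document first shows that $N^*\ge b$.

We have $p_m=a$, and $p_i=\theta a$ for $i<m$. Let $q$ equal $p$ on the pool and be constant on the first $m$ documents. That constant lies in $[\theta a,a]$. The decoys therefore contribute nonpositive terms to the relative entropy, and $\varepsilon\le a\ln(1/\theta)$.

If $p_i\le\theta a$ on the pool, then $f$ ranks the documents by index. Let $b'=\mathbb E\sum_{i>m}y_i/\mathrm{IDCG}(\boldsymbol y)$, which is at most $D_K$ by (2). By the symmetry of the pool,

$$
N(f)\le\frac b{D_m}\Bigl(1+\frac{\theta Z_mD_m}{\omega}\Bigr)+b'\,\frac{Z_u}u. \tag{7}
$$

*Choice of parameters.* Let $\nu\le1/4$ and $X=\min\{s,G/\nu\}$. Take $K=\max\{1,\lfloor X/4\rfloor\}$ and $\gamma=\max\{1,4\nu Z_K\}$, which is at most $G$. Choose $\mu$ so that $b=\nu$. Then $\mu\le\nu+\nu Z_K/\gamma\le1/2$, and

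$$
\frac{K}{(1+4\nu)Z_K}\le\omega\le D_K .
$$

By (1), $\omega$ is within absolute constant factors of $\Lambda$, and $\omega\sim\Lambda$ in the limit of (c).

Set $\theta=e^{-\omega\eta/\nu}$, which makes $\varepsilon\le\eta$, and set $m=\lfloor\omega/(\theta(1+\ln\omega))\rfloor\ge1$. The decoys have total probability at most $\omega a=\nu$, so the distribution exists. For large $u$, each pool document has $p_i\le1/u\le\theta a$. Letting $u\to\infty$ in (7) and using (1), we get

$$
V(\nu,\eta)\le\frac{\nu\,\bigl(1+3/(1+\ln\omega)\bigr)}{\max\Bigl\{1,\ \log_2\dfrac{\omega}{1+\ln\omega}+\dfrac{\omega\eta}{\nu\ln2}\Bigr\}} .
$$

This completes (c), and proves (b) for $\nu\le1/4$.

Finally, let $G=1$ and $\nu>1/4$, so that $B=\Omega(1/(1+\eta))$. Give equal scores to $m=\lfloor e^\eta\rfloor$ documents, of which only the last is relevant. Then $N^*=1$, $\varepsilon\le\eta$ and $N(f)=1/D_m\le1/\max\{1,\eta/\ln2\}$. □

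Our last theorem fixes the list length and considers exact minimizers. For $s\le n$, let $\Gamma(n,s,G)$ be the supremum of $N^*/N(f)$ over all distributions on lists of length $n$ and all $f$ with $\varepsilon=0$.

**Theorem 4.** *Let $\Lambda=\log_2(1+\min\{s,GD_n\})$. As $\Lambda\to\infty$, uniformly in $n$, $s$ and $G$,*

$$
\log_2\Lambda-O(\ln\ln\Lambda)\ \le\ \Gamma(n,s,G)\ \le\ \log_2\frac{\Lambda}{e\ln\Lambda}+o(1).
$$

*For each fixed $G$, and in particular for binary labels,*

$$
\Gamma(n,s,G)=\log_2\frac{\Lambda}{e\ln\Lambda}+o(1).
$$

*Proof. Upper bound.* Use (6) with $\nu=1/D_n\le N^*$. Fix $\tau>0$ and set $R=\log_2(W/(e\ln W))+\tau$. We claim that, once $\Lambda$ is large, $\sum_{j\le m}\psi(j,t)\le0$ for every $m$, where $t=D_m$.

This is clear if $t\le R$. Otherwise $m\ge2^t(1-2^{-R})$. Write $v_+=\max\{v,0\}$. In both cases of its definition, $\psi$ satisfies $t\,\psi(j,t)\le W(t-RD_j)_++t/D_j-R$. Using $v_+\le2^v/(e\ln2)$ and (1), we find

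$$
\begin{aligned}
t\sum_{j\le m}\psi(j,t)&\le\frac{W2^t}{e\ln2}\sum_{j\ge1}(1+j)^{-R}-(R-3)m\\
&\le 2^t\,\bigl(2^{-\tau}-1+o(1)\bigr)\log_2W .
\end{aligned}
$$

The second line uses $\sum_{j\ge1}(1+j)^{-R}\sim2^{-R}$ and $R\sim\log_2W$. Its error term does not depend on $m$, so the claim follows.

By (4) and Lemmas 1(b) and 2, $N^*(1-1/(2\Lambda))\le R\,N(f)$. Since $R/\Lambda\to0$, $W\sim\Lambda$ and $\tau$ is arbitrary, the upper bound holds.

*Lower bound.* Use the family from the proof of Theorem 3. With $X=\min\{s,GD_n\}$, take

$$
K=\Bigl\lfloor\frac X\Lambda\Bigr\rfloor,\quad\gamma=\max\Bigl\{1,\frac{K\ln^3\Lambda}{D_n}\Bigr\},\quad\theta=1,\quad m=\Bigl\lfloor\frac{\omega}{\ln\omega}\Bigr\rfloor,\quad u=n-m.
$$

Choose $\mu$ so that $\mu+(m-1)a=1$. Since $\theta=1$, we have $\varepsilon=0$.

We check that these choices are valid for large $\Lambda$. First, $K\ln^3\Lambda/D_n\le G\ln^3\Lambda/\Lambda$, so $\gamma\le G$. Next, $D_K\sim\Lambda$ and $D_K\le\Lambda\le D_n$, so

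$$
\frac1\Lambda\le\frac1\omega\le\frac{\gamma-1+Z_K}K\le\frac{\ln^3\Lambda+1+o(1)}{\Lambda}. \tag{8}
$$

Hence $m\to\infty$ and $m\le D_n$, which gives $u\ge n/2\ge K$. Finally, each pool document has $p_i=a(K-1)/(\gamma u)\le a$, so (7) applies.

Here $b'=b(K-1)/\gamma\le bD_n/\ln^3\Lambda$ and $Z_u/u=O(1/D_n)$. The last term of (7) is therefore $O(b/\ln^3\Lambda)$. Moreover $Z_mD_m\sim\omega/\ln\omega$ and $D_m\sim\log_2\omega\sim\log_2\Lambda$. It follows that

$$
\frac{N^*}{N(f)}\ge\frac{D_m}{1+(1+o(1))/\ln\omega}=\log_2\frac{\omega}{e\ln\omega}-o(1).
$$

Together with (8), this gives the general lower bound. If $G$ is fixed, then $\gamma=1$ for large $\Lambda$. In that case $\omega=K/Z_K\sim\Lambda$, and the two bounds agree up to $o(1)$. □

## 4 DISCUSSION

**Noiseless labels.** A finite training set is a special case of our model. Including the example's index in $\boldsymbol x$ gives $N^*=1$, and for binary labels $\varepsilon=\mathcal L-\mathbb E\ln K(\boldsymbol y)$. Theorem 2 with $W=4$ and $A=11/15$ yields

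$$
N(f)\ge\frac1{9+11\varepsilon}\ge\frac1{9+11\mathcal L}.
$$

This exceeds the bound $e^{-\mathcal L}$ of [2] whenever $\mathcal L\ge4$, by a factor that grows exponentially. Our bounds do lose a constant factor, so [2] remains sharper when the total loss is small. Likewise, additive regret bounds [3, 8] are sharper near $\varepsilon=0$ in the special cases where they apply.

**Noisy labels.** Suppose that one document is relevant. It is document 1 with probability $1/2$, and is otherwise uniform among the rest. Every scoring function has $\mathcal L\ge\ln(2\sqrt{n-1})$, so the guarantee of [2] is at most $1/(2\sqrt{n-1})$. Theorem 2 with $W=1$ and $A=1/2$ gives $N(f)\ge1/(8+6\varepsilon)$ for every $n$.

No guarantee based only on an upper bound for $\mathcal L$ can match this. A noiseless relevant document placed last among $\lfloor2\sqrt{n-1}\rfloor$ equal scores has no larger loss, and its NDCG tends to zero.

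**The cost of inconsistency.** Equation (2) alone shows that a minimizer loses at most a factor $\log_2(1+n)$ in NDCG. Table 1 shows that the true factor is far smaller.

*Table 1: Worst-case ratio of the optimal metric to that of a loss minimizer.*

| Metric | Labels | Ratio |
|---|---|---|
| MRR | binary, at most $s$ relevant, any length | $s$ |
| MRR | binary, length $n$ | between $\Omega(n/\ln n)$ and $n$ |
| NDCG | at most $s$ relevant, any length | $(1+o(1))\log_2\log_2s$ |
| NDCG | binary or fixed $G$, length $n$ | $(1+o(1))\log_2\log_2\log_2n$ |
| NDCG | unrestricted gains, length $n$ | $(1+o(1))\log_2\log_2n$ |

The analysis in [2] gives MRR and NDCG the same bound, but under noise the two metrics behave very differently. The table also separates binary from graded relevance, a contrast that [2] observed empirically. Our separation needs a range of gains that grows with $n$, so it does not explain their results on five-grade benchmarks. The iterated logarithms are asymptotic statements, and Theorem 2 is the one to use at concrete sizes.

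## 5 CONCLUSION AND FUTURE WORK

Excess softmax cross entropy controls the fraction of the optimal MRR and NDCG that a ranker attains, however noisy or dependent the labels are. For NDCG with binary labels, we determined the best such guarantee up to an absolute constant, and the worst-case ratio of the minimizer up to an additive $o(1)$.

Three questions remain. The first is the sharp rate at which $N(f)$ approaches 1 when $1-N^*$ and $\varepsilon$ are both small. The second is the logarithmic gap for MRR in Table 1. The third is whether similar guarantees hold when both optima are taken within a restricted class of scoring functions.
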